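\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ravg}{R^{\mathrm{avg}}_T}
\newcommand{\Rmar}{R^{\eps}_T}
\newcommand{\Rnoi}{R^{\mathrm{noisy}}_T}

\title{Smoothed Online Classification and Channel Capacity}
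\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the regret of online classification depends on the noise that is used to smooth the problem. The noise may be applied to the competing classifier, as in randomized smoothing, or to the instances, as in smoothed analysis. In both cases we treat it as a communication channel, and bound the regret over $T$ rounds in terms of its Shannon capacity $C$ and the VC-dimension $v$ of the class.

For the Gaussian-smoothed benchmark with noise level $\sigma$ and margin $\eps$, the known regret bound on the unit ball of $\reals^d$ is $O(\sqrt{Tvd\log(1/\eps\sigma)})$, and it was shown to be tight only for $d=1$. We prove the bound $O(\sqrt{Tv(C+\log(1/\eps))})$ on every bounded domain. The dependence on $C$ is optimal on every domain once $C$ exceeds a constant multiple of $\log 2v$. On the unit ball $C\le 1/(2\sigma^2)$, so no dependence on the dimension is needed, and the optimal mistake bound is asymptotically $v$ times the capacity in bits.

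When the noise is arbitrary and is applied to the instances, we show that, under the same condition on $C$, the minimax regret for large $T$ lies between $\sqrt{TvC}$ and $\sqrt{TvC\log T}$ up to constants. Both ends are attained. In particular, the optimal rate against adversaries that are smooth in Kullback--Leibler divergence is $\sqrt{T\log T}$, whereas the previous upper bound was of order $T^{2/3}$.
\end{abstract}

\section{Introduction}

An adversary who controls a stream of examples can defeat every learner on very simple classes. For thresholds on the unit interval it runs a binary search, and the learner can do no better than guess. This attack needs to place points with exponentially increasing precision, so it says little about data that carries any noise.

Classical theory expresses the difficulty through two combinatorial parameters. On independent instances, a class of VC-dimension $v$ can be learned with regret of order $\sqrt{vT}$. On adversarial instances the role of $v$ passes to the Littlestone dimension~\citep{Lit88,BPS09}, which is infinite for most geometric classes. Two lines of work recover bounds in terms of $v$ by adding noise to the problem, and each leaves a gap between its upper and lower bounds.

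{\bf Smoothing the benchmark.}
\citet{MSZ25} keep the data fully adversarial and weaken the competitor. A hypothesis receives credit for a round only if it labels more than a $(1+\eps)/2$ fraction of the Gaussian perturbations of the instance correctly. This is the condition under which randomized smoothing certifies a prediction~\citep{CRK19}. On the unit ball of $\reals^d$ they obtain regret $O(\sqrt{Tvd\log(1/\eps\sigma)})$. For the analogous benchmark with worst-case perturbations they prove that the factor $d$ is necessary. For the Gaussian benchmark their lower bound is one-dimensional. This leaves open the optimal regret in higher dimensions, and in particular whether the dimension has to appear at all.

{\bf Smoothing the data.}
In smoothed online learning~\citep{RST11,HRS24,BDGR22} the adversary picks a distribution in each round, and the instance is drawn from it. If all permitted distributions have bounded density with respect to a known measure, the regret is $\sqrt{vT}$ up to logarithmic factors. \citet{BP23} extend this to bounded R\'enyi divergence. Under the weaker assumption of bounded Kullback--Leibler (KL) divergence their method gives a rate of order $T^{2/3}$. To our knowledge the optimal rate in this case was not known.

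{\bf Noise as a channel.}
We close both gaps by measuring the noise in a different way. To run a binary search, the adversary has to address many disjoint regions through the noise. This is a coding problem, and the number of regions that it can address is governed by the Shannon capacity of the noise. Conversely, small capacity means that a single reference distribution is close in KL divergence to everything the adversary can produce. The learner can then replace the class by a net that is exponentially fine under this distribution, and pay only the logarithm of its size.

\section{Our results}

Throughout, regret means the minimax regret for the hardest class of VC-dimension at most $v$. We begin with Gaussian noise.

\begin{theorem}[Informal version of Theorems~\ref{thm:gauss} and~\ref{thm:sharp}]
Let $X\subset\reals^d$ be bounded, and let $C$ be the capacity of the channel that adds $\cN(0,\sigma^2I)$ to an input from $X$. The regret against the Gaussian benchmark with margin $\eps\le 1/2$ is $O(\sqrt{Tv(C+\log(1/\eps))})$. It is $\Omega(\sqrt{TvC})$ whenever $C\gtrsim\log 2v$ and $T\ge vC$. On the unit ball, for fixed $\eps$ and $v$, the optimal mistake bound in the realizable case is
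\[
(1+o(1))\cdot v\cdot\frac d2\log_2\left(1+\frac1{d\sigma^2}\right)
\]
as this quantity tends to infinity.
\end{theorem}

The lower bound holds for each domain separately. The capacity is at most a constant plus the metric entropy of $X$ at scale $\sigma$, so up to constants the upper bound is never worse than that of \citet{MSZ25}, who cover $X$ at scale $\sigma\eps$. On the unit ball it is $O(\sqrt{Tv(\sigma^{-2}+\log(1/\eps))})$ in all dimensions. Thus the Gaussian benchmark and the worst-case benchmark, which coincide for halfspaces, are separated by an unbounded factor for general classes.

The second part of the paper allows any noise. We consider the game in which the instances themselves are noisy, and also the benchmark that charges a hypothesis its average error under the noise.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper}, \ref{thm:converse} and~\ref{thm:kl}]
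For every noise model of capacity $C$, the regret against the average-error benchmark is $O(\sqrt{Tv(C+1)})$. If $C\gtrsim\log 2v$ and $T$ is large, the regret on noisy instances is
\[
\Omega\left(\sqrt{TvC}\right)\qquad\text{and}\qquad O\left(\sqrt{TvC\log T}\right).
\]
Gaussian noise attains the first rate. Against adversaries within KL divergence $\kappa\ge1$ of the uniform distribution, the regret is $\Theta\big(\sqrt{Tv\kappa\log(T/v\kappa)}\big)$ for all $T\gtrsim v\kappa$, which attains the second.
\end{theorem}

Finite capacity is therefore necessary for regret $O(\sqrt T)$ on noisy instances, uniformly over classes of a given VC-dimension, and it is sufficient for regret $O(\sqrt{T\log T})$. Since both rates occur, no statement in terms of capacity alone can remove the logarithm between them. Our optimal learners know the noise model and are not computationally efficient.

\section{Related work}

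The Gaussian benchmark was introduced to online learning by \citet{MSZ25}, following a similar relaxation of agnostic PAC learning by \citet{CKKMS24}. Their learner runs exponential weights on a finite cover of the class. Our learner in Section~\ref{sec:gauss} has the same form and differs in the choice of the cover. They also treat the average-error benchmark, with a bound in terms of the volume of a dilation of the domain.

Smoothed adversaries were considered by \citet{RST11}. For density ratios bounded by $\beta$, regret $\widetilde O(\sqrt{Tv\log\beta})$ is due to \citet{HRS24}, and \citet{BDGR22} extend it to real-valued classes. The work closest to Section~\ref{sec:general} is that of \citet{BP23}, who handle $f$-divergences by approximate rejection sampling. Their R\'enyi bound can be applied to Gaussian noise on a ball, where it gives a dimension-free bound for noisy instances with additional logarithmic factors in $T$. \citet{BSR26} characterize the families of distributions under which all VC classes are online learnable. They also give bounds in terms of the number of disjoint sets that can each receive a given mass. Our converse uses such sets at many scales at once and relates them to mutual information. Oracle-efficient learners and unknown base measures are studied by \citet{HHSY22} and \citet{VBRS26}, among others. We do not address these questions.

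Several of our tools have appeared before. The step from exponentially small error under one measure to small error under every smoothing distribution is used by \citet{APU23} for tolerant robust PAC learning, with a ratio of volumes where we have a divergence. Chaining forecasters go back to \citet{CL99} and were developed by \citet{GG15}. At each level of the chain we use the second-order update of \citet{CMS07}. Forcing regret by blocks of random labels along a mistake tree is the method of \citet{BPS09}, and products of thresholds are the standard hard class in smoothed online learning~\citep{HRS24}. The description of Gaussian capacity by metric entropy is known~\citep{HO97,YB99,Mou23}, and the greedy construction of codes is due to \citet{Fei54}. We include proofs of the versions that we need.

\section{Notations and setup}

Let $X$ be a set of inputs and $Z$ a standard Borel space. A \emph{noise model} is a family $\mu=(\mu_x)_{x\in X}$ of probability measures on $Z$. The \emph{Gaussian model} has $X\subset Z=\reals^d$ and $\mu_x=\cN(x,\sigma^2I)$. A hypothesis is a measurable function $h:Z\to\{0,1\}$, and its smoothed version is
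\[
\bar h(x)=\Ex_{z\sim\mu_x}h(z)\in[0,1].
\]
We write $\cH$ for a class of VC-dimension at most $v$, where $v\ge1$. As usual, we assume that suprema over $\cH$ are measurable. This holds for countable classes, and all our lower bounds use countable classes. The notations $O$, $\Omega$ and $\Theta$ hide absolute constants only. The standard results that we use are stated in Appendix~\ref{app:standard}.

\subsection{Smoothed online games}

The learner knows $\cH$, $\mu$ and $T$. In round $t$ it outputs a number $p_t\in[0,1]$ as a function of what it has seen. It then observes a label $y_t\in\{0,1\}$ and pays $|p_t-y_t|$, which is the probability of a mistake when predicting $1$ with probability $p_t$.

\begin{definition}[Smoothed benchmarks]
The sequence $(x_t,y_t)_{t\le T}$ is arbitrary, and the learner sees $x_t$ before predicting. For $\eps\in(0,1)$, the \emph{margin benchmark} and the \emph{average-error benchmark} are
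\[
\OPT^\eps=\min_{h\in\cH}\sum_{t=1}^T\ind{|\bar h(x_t)-y_t|\ge\frac{1-\eps}2},
\qquad
\OPT^{\mathrm{avg}}=\inf_{h\in\cH}\sum_{t=1}^T|\bar h(x_t)-y_t|.
\]
The regret is $\sum_t|p_t-y_t|$ minus the benchmark.
\end{definition}

In the Gaussian model, $\OPT^\eps$ is the benchmark $\mathsf{OPT}^{\sigma,\eps}_{\mathsf{gauss}}$ of \citet{MSZ25}, written for labels in $\{0,1\}$.

\begin{definition}[Noisy game]
In round $t$ the adversary chooses $x_t$, depending on the past, and $z_t\sim\mu_{x_t}$ is drawn. The learner sees $z_t$ and predicts, and then the adversary chooses $y_t$. The regret is
\[
\Ex\left[\sum_{t=1}^T|p_t-y_t|-\inf_{h\in\cH}\sum_{t=1}^T|h(z_t)-y_t|\right].
\]
\end{definition}

We denote by $\Rmar(v,\mu)$, $\Ravg(v,\mu)$ and $\Rnoi(v,\mu)$ the suprema of the three minimax regrets over classes of VC-dimension at most $v$.

\begin{remark}\label{rem:reduction}
We have $\Ravg(v,\mu)\le\Rnoi(v,\mu)$. Given a learner for the noisy game, output the expectation of its prediction over independent draws $z_s\sim\mu_{x_s}$, $s\le t$. The loss is affine in the prediction, and $\Ex\inf_h\sum_t|h(z_t)-y_t|\le\OPT^{\mathrm{avg}}$ for each fixed sequence $(x_t,y_t)_{t\le T}$.
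\end{remark}

\subsection{Capacity, nets and codes}

We write $\KL(\mu_x\|\nu)$ for the KL divergence in nats, and $D_2(\mu_x\|\nu)=\ln\int(d\mu_x/d\nu)^2\,d\nu$ for the R\'enyi divergence of order two. Jensen's inequality gives $\KL\le D_2$.

\begin{definition}[Capacity]
The capacity of $\mu$ is $C=\inf_\nu\sup_{x\in X}\KL(\mu_x\|\nu)$, where $\nu$ ranges over probability measures on $Z$.
\end{definition}

By Theorem~\ref{thm:kemperman} this equals the supremum of the mutual information between the input and the output.

Given $\nu$ and $s>0$, an \emph{$s$-net} is a set $G\subseteq\cH$ such that every $h\in\cH$ has some $g\in G$ with $\nu(h\ne g)\le e^{-s}$. By Theorem~\ref{thm:haussler} there is an $s$-net with
\begin{equation}\label{eq:net}
\ln|G|\le v(s+4),
\end{equation}
and all nets below are chosen to satisfy this. The following lemma, proved in Appendix~\ref{app:standard}, carries the accuracy of a net from $\nu$ to each $\mu_x$.

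\begin{lemma}\label{lem:transfer}
If $s>0$ and $\nu(A)\le e^{-s}$, then
\[
\mu_x(A)\le\frac{\KL(\mu_x\|\nu)+1}{s}
\qquad\text{and}\qquad
\mu_x(A)\le\exp\left(\frac{D_2(\mu_x\|\nu)-s}{2}\right).
\]
\end{lemma}

\begin{definition}[Code]
An \emph{$(M,\alpha)$-code} consists of inputs $x_1,\dots,x_M\in X$ and disjoint measurable sets $A_1,\dots,A_M\subseteq Z$ with $\mu_{x_i}(A_i)\ge1-\alpha$ for all $i$.
\end{definition}

Every $\nu$ gives mass at most $1/M$ to one of the sets $A_i$. By Lemma~\ref{lem:transfer}, the existence of an $(M,\alpha)$-code therefore implies
\begin{equation}\label{eq:fano}
C+1\ge(1-\alpha)\ln M.
\end{equation}

Most of our lower bounds use the following class. Take $v(2^n-1)$ disjoint subsets of $Z$, called cells, and arrange them in $v$ ordered rows of equal length. The \emph{row class} consists of the hypotheses that equal $1$ on a final segment of each row (possibly empty) and $0$ elsewhere. A shattered set lies inside the cells and has at most one point in each row, so the VC-dimension is at most $v$. A binary search for the start of the segment inspects $n$ cells of a row. If we search the rows one after another, each of the $2^{vn}$ sequences of answers is consistent with a member of the class.

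\section{The capacity bound for Gaussian smoothing}\label{sec:gauss}

In this section $\mu$ is the Gaussian model on a bounded set $X$, and our main concern is the margin benchmark. The learner, given in Algorithm~\ref{alg:net}, takes a net with respect to one reference measure and uses the smoothed members of the net as experts.

\begin{algorithm}
\caption{Smoothed net}\label{alg:net}
\begin{algorithmic}
\STATE {\bf Input:} class $\cH$, reference measure $\nu$, precision $s$.
\STATE Let $G$ be an $s$-net of $\cH$ with respect to $\nu$.
\STATE For each $g\in G$, form the expert $x\mapsto\ind{\bar g(x)\ge1/2}$.
\STATE Run exponential weights on these experts, or Halving if $\OPT^\eps=0$ is promised.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gauss}
Let $X\subset\reals^d$ be bounded, let $\mu$ be the Gaussian model on $X$ with capacity $C$, and let $0<\eps\le1/2$.
\begin{enumerate}
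\item[(a)] For all $v$ and $T$, we have $\Rmar(v,\mu)=O\big(\sqrt{Tv(C+\ln(1/\eps))}\big)$.
\item[(b)] If $C\ge128$, $v\le e^{C/64}$ and $T\ge vC$, then $\Rmar(v,\mu)$ and $\Ravg(v,\mu)$ are $\Omega(\sqrt{TvC})$.
\item[(c)] If $X$ is the unit ball, $\sigma\le1$, $\eps\le2^{-16}$, $v\le\min\{d,1/\eps\}$ and $T\ge v\ln(1/\eps)$, then $\Rmar(v,\mu)=\Omega\big(\sqrt{Tv\ln(1/\eps)}\big)$.
\end{enumerate}
\end{theorem}

We need two lemmas, which are proved in Appendices~\ref{app:gauss} and~\ref{app:lower}. The first says that for Gaussian noise the capacity controls both the R\'enyi divergence and the size of reliable codes.

\begin{lemma}\label{lem:gauss}
In the Gaussian model on a bounded set, there is a measure $\nu$ with $D_2(\mu_x\|\nu)\le65(C+1)$ for all $x\in X$. If $C\ge64$, there is an $(M,1/7)$-code with $M\ge e^{C/32}$.
\end{lemma}

An \emph{$\alpha$-tree of depth $L$} for $\cH$ is a complete binary tree whose internal nodes are labeled by inputs, with the following property. For every path from the root to a leaf, with inputs $x_1,\dots,x_L$ and branches $b_1,\dots,b_L\in\{0,1\}$, some $h\in\cH$ satisfies $|\bar h(x_j)-b_j|\le\alpha$ for all $j$.

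\begin{lemma}\label{lem:tree}
Suppose that $\cH$ has an $\alpha$-tree of depth $L$, where $\alpha<1/2$. Then every learner has worst-case regret at least $(1/2-\alpha)\sqrt{T\min\{L,T\}/10}$ against $\OPT^{\mathrm{avg}}$. If $\alpha<(1-\eps)/2$, every learner has worst-case regret at least $\frac12\sqrt{T\min\{L,T\}/10}$ against $\OPT^\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
(a) Run Algorithm~\ref{alg:net} with the measure $\nu$ of Lemma~\ref{lem:gauss} and $s=65(C+1)+2\ln(2/\eps)$. Given $h\in\cH$, choose $g\in G$ with $\nu(h\ne g)\le e^{-s}$. By Lemma~\ref{lem:transfer},
\begin{equation}\label{eq:uniform}
|\bar h(x)-\bar g(x)|\le\mu_x(h\ne g)\le\eps/2\qquad\text{for all }x\in X.
\end{equation}
In any round in which $|\bar h(x_t)-y_t|<(1-\eps)/2$, we get $|\bar g(x_t)-y_t|<1/2$, so the expert of $g$ is correct. The best expert therefore makes at most $\OPT^\eps$ mistakes. By Theorem~\ref{thm:experts} and~\eqref{eq:net}, the regret is at most $\sqrt{Tv(s+4)/2}$.

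(b) Take the code of Lemma~\ref{lem:gauss} and let $n=\lfloor\log_2(M/v)\rfloor$. Since $M/v\ge e^{C/64}$ and $C\ge128$, we have $n\ge C/128$. Form a row class from $v(2^n-1)$ of the sets $A_i$. If $h$ equals $b$ on $A_i$, then $|\bar h(x_i)-b|\le1/7$. The $v$ binary searches, with $x_i$ presented in place of $A_i$, thus form a $(1/7)$-tree of depth $vn\ge vC/128$. As $1/7<(1-\eps)/2$, both claims follow from Lemma~\ref{lem:tree}.

(c) For rational $w\in[1,2]^v$ let $h_w(z)=\ind{\sum_{j\le v}w_jz_j\ge1}$. This class has VC-dimension at most $v$~\citep{WD81}. For $a\in[1,2]$ the point $e_j/a$ lies in the unit ball, and
\[
\bar h_w(e_j/a)=\Phi\left(\frac{w_j-a}{a\sigma\|w\|}\right),\qquad a\sigma\|w\|\le4\sqrt v,
\]
where $\Phi$ is the standard normal distribution function. Let
\[
n=\left\lfloor\log_2\frac1{16\eps\sqrt v}\right\rfloor\ge\left\lfloor\frac14\log_2\frac1\eps\right\rfloor.
\]
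For $j=1,\dots,v$ in turn, bisect $[1,2]$ for $n$ steps. At each step present $e_j/a$, where $a$ is the current midpoint, and keep the upper half if and only if the branch is $1$. Let $w_j$ be the midpoint of the final interval. Every value $a$ used for coordinate $j$ satisfies $|w_j-a|\ge2^{-n-1}\ge8\eps\sqrt v$. Hence this is an $\alpha$-tree of depth $vn$ with $\alpha=\Phi(-2\eps)$. The normal density exceeds $1/4$ on $[-2\eps,0]$, so $\alpha<(1-\eps)/2$, and Lemma~\ref{lem:tree} applies.
\end{proof}

On the ball we can also identify the leading constant. Consider learners that predict $p_t\in\{0,1\}$, on sequences of any length with $\OPT^\eps=0$. Let $\mathsf M^\eps(v)$ be the supremum, over classes of VC-dimension at most $v$, of the optimal worst-case number of mistakes. Define
\[
C_d=\frac d2\ln\left(1+\frac1{d\sigma^2}\right)\le\frac1{2\sigma^2}.
\]

\begin{theorem}\label{thm:sharp}
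For each $\eps\in(0,1)$ there is a constant $c_\eps$ such that, in the Gaussian model on the unit ball, for all $d$, $\sigma$ and $v$,
\[
C_d-\ln v-c_\eps\big(1+\sqrt{C_d}\big)\ \le\ \frac{\ln2}{v}\,\mathsf M^\eps(v)\ \le\ C_d+c_\eps\big(1+\sqrt{C_d}\big).
\]
Moreover $C\le C_d$, and $C/C_d\to1$ as $C_d\to\infty$, uniformly in $d$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:ball} from Appendix~\ref{app:gauss}. Its first part gives $C\le C_d$. It also gives a measure $\nu$ for which~\eqref{eq:uniform} holds with $s=C_d+\sqrt{8C_d/\eps}+\ln(4/\eps)$. If $\OPT^\eps=0$, one expert in Algorithm~\ref{alg:net} is always correct, and Halving makes at most $v(s+4)/\ln2$ mistakes.

Its second part gives an $(M,\alpha)$-code with $\ln M\ge C_d-\sqrt{8C_d/\alpha}-\ln(4/\alpha)$ for every $\alpha\in(0,1)$. By~\eqref{eq:fano}, and since $\alpha$ is arbitrary, $C/C_d\to1$. Now take $\alpha=(1-\eps)/4$. If $M\ge v$, the row class has an $\alpha$-tree of depth $v\lfloor\log_2(M/v)\rfloor$, as in the preceding proof. The adversary descends this tree, always choosing the label opposite to the prediction, and the resulting sequence has $\OPT^\eps=0$. Thus $\mathsf M^\eps(v)\ge v(\log_2(M/v)-1)$, and this inequality is trivial if $M<v$.
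\end{proof}

{\bf Very large classes and computation.}
An upper limit on $v$ of the form $e^{O(C)}$ is needed in Theorem~\ref{thm:gauss}(b). We have $\bar h(x)=\langle h,d\mu_x/d\nu\rangle$ in $L^2(\nu)$, where the two vectors have norms at most $1$ and $e^{D_2(\mu_x\|\nu)/2}$. Online gradient descent in this space, with Lemma~\ref{lem:gauss}, therefore has regret $e^{O(C+1)}\sqrt T$ against $\OPT^{\mathrm{avg}}$ for the class of all hypotheses. On the unit ball we may take $\nu=\cN(0,\sigma^2I)$. The method is then a polynomial-time algorithm with kernel $e^{\langle x,x'\rangle/\sigma^2}$ and regret at most $e^{1/(2\sigma^2)}\sqrt T$. In comparison, Algorithm~\ref{alg:net} may use a number of experts that is exponential in $vC$.

\section{Guarantees for arbitrary noise through chaining}\label{sec:general}

For a general noise model, capacity gives us only the first inequality of Lemma~\ref{lem:transfer}. An $s$-net then has approximation error of order $C/s$ in each round, and learning it costs $\sqrt{Tvs}$. Balancing the two terms gives the rate $T^{2/3}$. To do better we use a sequence of nets whose precision doubles from one level to the next.

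Fix a measure $\nu$ and a number $\kappa\ge1$, and suppose that $T\ge v\kappa$. Put
\[
r=\frac T{v\kappa},\qquad B=\sqrt{Tv\kappa}=v\kappa\sqrt r=\frac T{\sqrt r},\qquad J=\lceil\log_2\sqrt r\rceil,\qquad s_k=2^k\kappa.
\]
For $0\le k\le J$ let $\cH_k$ be an $s_k$-net. We will use the inequalities
\begin{equation}\label{eq:params}
\sqrt r\le2^J\le2\sqrt r,\qquad v\le B\le T,\qquad\ln|\cH_k|\le5vs_k,\qquad\sum_{k=0}^Jvs_k\le4B.
\end{equation}
For $k\ge1$ and $g\in\cH_k$, fix a parent $\pi_kg\in\cH_{k-1}$ with $\nu(g\ne\pi_kg)\le e^{-s_{k-1}}$. Let $\pi_0g$ be the zero function. Each $h\in\cH$ has a chain $h_J,\dots,h_0$, where $h_J\in\cH_J$ satisfies $\nu(h\ne h_J)\le e^{-s_J}$ and $h_{k-1}=\pi_kh_k$.

The same learner serves two games. Let $\phi_t(g)=\bar g(x_t)$ for the average-error benchmark, and let $\phi_t(g)=g(z_t)$ in the noisy game. Write
\[
\Delta_{t,k}(g)=\phi_t(g)-\phi_t(\pi_kg)\in[-1,1].
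\]
Algorithm~\ref{alg:chain} learns one increment at each level and adds them up.

\begin{algorithm}
\caption{Chained nets}\label{alg:chain}
\begin{algorithmic}
\STATE {\bf Input:} nets $\cH_0,\dots,\cH_J$ with their parent maps, rates $\eta_0,\dots,\eta_J\in(0,1/2]$.
\STATE Let $q_{1,k}$ be uniform on $\cH_k$ for each $k$.
\FOR{$t=1$ to $T$}
\STATE Set $u_t=\sum_{k=0}^J\Ex_{g\sim q_{t,k}}\Delta_{t,k}(g)$, and predict the point $p_t\in[0,1]$ closest to $u_t$.
\STATE Observe $y_t$ and set $\xi_t=\mathrm{sign}(y_t-u_t)$.
\STATE For each $k$, set $q_{t+1,k}(g)\propto q_{t,k}(g)\,(1+\eta_k\xi_t\Delta_{t,k}(g))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Define $V_k(h)=\sum_t\Delta_{t,k}(h_k)^2$ and $W(h)=\sum_t|\phi_t(h)-\phi_t(h_J)|$. The next two lemmas are proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:pathwise}
On every sequence and for every $h\in\cH$, Algorithm~\ref{alg:chain} satisfies
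\[
\sum_{t=1}^T\big(|p_t-y_t|-|\phi_t(h)-y_t|\big)\le\sum_{k=0}^J\frac{5vs_k}{\eta_k}+\sum_{k=0}^J\eta_kV_k(h)+W(h).
\]
\end{lemma}

In the noisy game, an adversary with KL budget $\kappa$ per round can make any one $V_k$ of order $T2^{-k}$. The main point of the second lemma is that it cannot do so at all levels together, because the levels share a single budget.

\begin{lemma}\label{lem:budget}
Let $\phi_t(g)=g(z_t)$, where $(z_1,\dots,z_T)$ has a law $Q$ with $\KL(Q\|\nu^{T})\le\kappa T$. Then
\[
\Ex\max_{h\in\cH}\sum_{k=0}^J2^kV_k(h)\le97T
\qquad\text{and}\qquad
\Ex\sup_{h\in\cH}W(h)\le11B.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\kappa\ge1$ and $T\ge v\kappa$, and suppose that $\KL(\mu_x\|\nu)\le\kappa$ for all $x\in X$. Then
\begin{enumerate}
\item[(a)] $\Ravg(v,\mu)=O(\sqrt{Tv\kappa})$;
\item[(b)] $\Rnoi(v,\mu)=O\big(\sqrt{Tv\kappa\ln(eT/v\kappa)}\big)$;
\item[(c)] if moreover $D_2(\mu_x\|\nu)\le\kappa$ for all $x\in X$, then $\Rnoi(v,\mu)=O(\sqrt{Tv\kappa})$.
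\end{enumerate}
In particular, (a) and (b) hold with $\kappa=C+1$ for every noise model of finite capacity.
\end{theorem}

For $T<v\kappa$ the trivial bound $T$ is already smaller than $\sqrt{Tv\kappa}$.

\begin{proof}
We bound the three terms of Lemma~\ref{lem:pathwise} in each case.

(a) Take $\eta_k=\min\{1/2,\,2^{3k/2}/\sqrt r\}$. By~\eqref{eq:params},
\begin{equation}\label{eq:entropy}
\sum_k\frac{5vs_k}{\eta_k}\le10\sum_kvs_k+5B\sum_k2^{-k/2}=O(B).
\end{equation}
For $k\ge1$, Lemma~\ref{lem:transfer} gives $|\Delta_{t,k}(g)|\le2\kappa/s_{k-1}=2^{2-k}$, and the bound $2^{2-k}$ is trivial for $k=0$. Hence $V_k(h)\le16T4^{-k}$ and $\sum_k\eta_kV_k(h)\le16B\sum_k2^{-k/2}=O(B)$. The same lemma gives $W(h)\le2\kappa T/s_J\le2B$.

(b) The conditional law of $z_t$ given $z_1,\dots,z_{t-1}$ is a mixture of the measures $\mu_x$. By convexity and the chain rule, $\KL(Q\|\nu^T)\le\kappa T$, so Lemma~\ref{lem:budget} applies. Take $\eta_k=\min\{1/2,\,2^k\sqrt{(J+1)/r}\}$. Then
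\[
\sum_k\frac{5vs_k}{\eta_k}\le40B+5B\sqrt{J+1},
\qquad
\Ex\max_h\sum_k\eta_kV_k(h)\le97T\sqrt{\frac{J+1}r}=97B\sqrt{J+1},
\]
and $\Ex\sup_hW(h)\le11B$. Since $J+1=O(\ln(er))$, the claim follows.

(c) Use the rates from (a), so that~\eqref{eq:entropy} holds, and bound $W$ as in (b). For $k\ge1$ and $g\in\cH_k$, the second inequality of Lemma~\ref{lem:transfer} gives
\[
\mu_x(g\ne\pi_kg)\le e^{(\kappa-s_{k-1})/2}\le\delta_k:=e^{-(2^{k-1}-1)/2}.
\]
Conditioning on one round at a time, we get $\Ex e^{V_k(h)}\le(1+(e-1)\delta_k)^T\le e^{2T\delta_k}$. As $V_k(h)$ depends on $h$ only through $h_k$, Jensen's inequality yields $\Ex\max_hV_k(h)\le5vs_k+2T\delta_k$. Also $\eta_0V_0(h)\le T/\sqrt r=B$. Therefore
\[
\Ex\max_h\sum_k\eta_kV_k(h)\le B+\frac52\sum_kvs_k+2B\sum_{k\ge1}2^{3k/2}\delta_k=O(B).\qedhere
\]
\end{proof}

Combining part (c) with Lemma~\ref{lem:gauss}, Remark~\ref{rem:reduction} and Theorem~\ref{thm:gauss}, we obtain the same rate in all three Gaussian games.

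\begin{corollary}\label{cor:gauss}
In the Gaussian model on any bounded set, suppose that $C\ge128$, $v\le e^{C/64}$, $T\ge vC$ and $e^{-C}\le\eps\le1/2$. Then $\Rmar(v,\mu)$, $\Ravg(v,\mu)$ and $\Rnoi(v,\mu)$ are all $\Theta(\sqrt{TvC})$.
\end{corollary}

We now turn to lower bounds for arbitrary noise. A channel of large capacity need not have any reliable code, since it may erase its input most of the time. The adversary must then work with sets that it hits only occasionally. The following lemma, proved in Appendix~\ref{app:lower}, shows how much such sets are worth.

\begin{lemma}\label{lem:stages}
Let $m,L\ge1$ be integers, let $a_1,\dots,a_L\in(0,1]$, and put $S=\sum_ja_j$. Suppose that a rule assigns to each $j\le L$ and each $b_1,\dots,b_{j-1}\in\{0,1\}^m$ an input $x_j$ and disjoint sets $A_{j,1},\dots,A_{j,m}$ with $\mu_{x_j}(A_{j,i})\ge a_j/m$. Suppose also that for every $b_1,\dots,b_L$, some $h\in\cH$ equals $b_{j,i}$ on $A_{j,i}$ for all $j$ and $i$. If $Ta_j^2\ge mS$ for all $j$, then the minimax regret for $\cH$ in the noisy game is at least $\sqrt{TmS/40}$.
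\end{lemma}

\begin{theorem}\label{thm:converse}
Let $\mu$ be any noise model with capacity $C\ge100\ln(2v)$, possibly infinite. Then
\[
\liminf_{T\to\infty}\frac{\Rnoi(v,\mu)}{\sqrt T}\ge\frac{\sqrt{vC}}{36}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:kemperman} there is a finitely supported distribution $P$ on $X$ whose mutual information $I$ is at least $C/2$. If $C=\infty$, we may take $I$ as large as we like. In both cases $I\ge50\ln(2v)$, and it suffices to prove that $\Rnoi(v,\mu)\ge\sqrt{TvI/640}$ for all large $T$.

Let $\nu=\sum_xP(x)\mu_x$ and $\ell(x,z)=\ln\frac{d\mu_x}{d\nu}(z)$. Under $x\sim P$ and $z\sim\mu_x$, the variable $\ell$ has mean $I$ and is bounded above. In this proof set
\[
s_k=2^k\cdot8\lceil\ln(2v)\rceil,\qquad\delta_k=\Pr(\ell>s_k)\qquad(k\ge0).
\]
Call $k$ \emph{good} if $\delta_k\ge4e^{-s_k/2}$. Only finitely many $k$ are good. From $\ell\le s_0+\sum_ks_k\ind{\ell>s_k}$ we get $I\le s_0+\sum_ks_k\delta_k$. Since $s_k\ge8\cdot2^k$, the indices that are not good contribute at most $\sum_k4s_ke^{-s_k/2}\le1$ to this sum. Also $s_0+1\le21\ln(2v)\le I/2$. Hence
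\begin{equation}\label{eq:good}
\sum_{k\text{ good}}s_k\delta_k\ge I/2.
\end{equation}

We construct a row class with $n=\sum_{k\text{ good}}s_k/4$. Each position in a row is inspected by binary search at a definite step between $1$ and $n$. Assign the steps to the good indices in increasing order, with $s_k/4$ consecutive steps for index $k$, and call this index the \emph{level} of the position. The number of positions of level $k$, in all rows together, is at most
\[
v\,2^{\sum_{j\le k}s_j/4}\le e^{s_k/8}\,2^{s_k/2}\le e^{s_k/2}.
\]

We fill the positions with cells one at a time, in decreasing order of level. Let $E_{x,k}=\{z:\ell(x,z)>s_k\}$, so that $\nu(E_{x,k})\le e^{-s_k}$. Each cell of level $k$ will be contained in some $E_{x,k}$. When we reach a position of level $k$, the union $U$ of the cells chosen so far therefore satisfies
\[
\nu(U)\le\sum_{j\ge k}e^{-s_j/2}\le2e^{-s_k/2}\le\delta_k/2.
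\]
It follows that $\sum_xP(x)\mu_x(E_{x,k}\setminus U)\ge\delta_k-\nu(U)\ge\delta_k/2$. Choose an input $x$ with $\mu_x(E_{x,k}\setminus U)\ge\delta_k/2$, and put the cell $E_{x,k}\setminus U$ in this position.

The $v$ binary searches, with each cell addressed by its input, satisfy the assumptions of Lemma~\ref{lem:stages} with $m=1$ and with $a_j=\delta_k/2$ at the steps of level $k$. By~\eqref{eq:good},
\[
S=v\sum_{k\text{ good}}\frac{s_k}4\cdot\frac{\delta_k}2\ge\frac{vI}{16}.
\]
The condition $Ta_j^2\ge S$ holds for large $T$, and the lemma gives regret at least $\sqrt{TvI/640}$.
\end{proof}

It remains to show that the logarithm in Theorem~\ref{thm:upper}(b) is sometimes necessary. In the \emph{KL-smoothed model} with parameter $\kappa$, the inputs are all distributions $x$ on $Z=[0,1]$ with $\KL(x\|\nu)\le\kappa$, where $\nu$ is uniform, and $\mu_x=x$. Its capacity is at most $\kappa$.

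\begin{theorem}\label{thm:kl}
In the KL-smoothed model with $\kappa\ge1$, for all $v$ and all $T\ge36^4v\kappa$,
\[
\Rnoi(v,\mu)=\Theta\left(\sqrt{Tv\kappa\ln\frac T{v\kappa}}\right).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b). For the lower bound, identify $Z$ with $\{1,\dots,v\}\times[0,1]$ under the uniform measure, up to a null set. Let $\cH$ consist of the functions $h_\theta(i,u)=\ind{u>\theta_i}$ with rational $\theta\in[0,1]^v$. Its VC-dimension is $v$. Put
\[
r=\frac T{v\kappa},\qquad L=\lceil\kappa r^{1/4}\rceil,\qquad a_j=\frac\kappa{2(\kappa+j)}.
\]

We describe a rule for Lemma~\ref{lem:stages} with $m=v$. At the start of stage $j$, each $i$ has a closed interval of length $3^{1-j}$, initially $[0,1]$. Let $A_{j,i}$ be $\{i\}$ times the open middle third of this interval. The input $x_j$ draws uniformly from $\bigcup_iA_{j,i}$ with probability $a_j$, and from $\nu$ otherwise. It gives each $A_{j,i}$ mass at least $a_j/v$. By convexity $\KL(x_j\|\nu)\le a_j\,j\ln3\le\kappa$, so it is a valid input. The next interval for $i$ is the left third if $b_{j,i}=1$, and the right third otherwise. If each $\theta_i$ lies in the final interval for $i$, then $h_\theta$ equals $b_{j,i}$ on $A_{j,i}$ for all $j$ and $i$.

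Since $L\le2\kappa r^{1/4}$, we have $a_j\ge1/(6r^{1/4})$ and $S\le L/2\le\kappa r^{1/4}$. Thus $Ta_j^2/(vS)\ge r^{1/4}/36\ge1$, as the lemma requires. Finally, using $1+u/2\ge\sqrt u$,
\[
S\ge\frac\kappa2\ln\left(1+\frac L{\kappa+1}\right)\ge\frac\kappa2\ln\left(1+\frac{r^{1/4}}2\right)\ge\frac\kappa{16}\ln r.
\]
The regret is therefore at least $\sqrt{Tv\kappa\ln r/640}$.
\end{proof}

\paragraph{Discussion of the logarithmic factor}
Step $j$ of a binary search takes about $j$ nats to address. An adversary with a KL budget of $\kappa$ per round can afford this in a $\kappa/j$ fraction of the rounds, and the harmonic sum of these fractions is the logarithm in Theorem~\ref{thm:kl}. Under a R\'enyi constraint the affordable fraction decays exponentially once $j$ exceeds $\kappa$, so the sum converges. For the average-error benchmark a rare event changes $\bar h$ only slightly, so the fraction enters squared and the sum converges again. This accounts for the three cases of Theorem~\ref{thm:upper}.

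The proof of Theorem~\ref{thm:upper}(b) uses only the total divergence $\KL(Q\|\nu^T)$, and Lemma~\ref{lem:pathwise} holds for all label sequences. Hence the regret is $o(T)$ for any process of instances with a known bound $\KL(Q\|\nu^T)=o(T^2/v)$, even if individual rounds are far from smooth. In the other direction, Theorem~\ref{thm:converse} is asymptotic in $T$ and concerns the noisy game. For the two smoothed benchmarks we have proved matching lower bounds only under Gaussian noise.

\appendix

\section{Standard results from learning theory and information theory}\label{app:standard}

By Sauer's lemma, a class of VC-dimension at most $v$ induces at most $(eN/v)^v$ labelings of any $N\ge v$ points.

\begin{theorem}[\citealp{Hau95}]\label{thm:haussler}
Let $\cH$ have VC-dimension at most $v$, let $\nu$ be a probability measure, and let $0<\delta\le1$. A subset of $\cH$ in which distinct $g,h$ satisfy $\nu(g\ne h)>\delta$ has at most $e(v+1)(2e/\delta)^v$ elements.
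\end{theorem}

A maximal such subset for $\delta=e^{-s}$ is an $s$-net. Since $1+\ln(v+1)+v\ln(2e)\le4v$, it satisfies~\eqref{eq:net}.

\begin{theorem}[see \citealp{CL06}]\label{thm:experts}
With $N$ binary experts and a known horizon $T$, exponential weights has regret at most $\sqrt{T\ln(N)/2}$ for the absolute loss. If one expert makes no mistake, Halving makes at most $\log_2N$ mistakes.
\end{theorem}

\begin{theorem}[\citealp{Kem74}; see \citealp{PW25}]\label{thm:kemperman}
For a finitely supported distribution $P$ on $X$, let $\nu_P=\sum_xP(x)\mu_x$, and let $I(P)=\sum_xP(x)\KL(\mu_x\|\nu_P)$ be its mutual information. Then $\sup_PI(P)=\inf_\nu\sup_x\KL(\mu_x\|\nu)$, where both sides may be infinite.
\end{theorem}

We also use the Donsker--Varadhan inequality (see \citealp{PW25}). For probability measures $Q,Q'$ and a bounded measurable function $F$,
\begin{equation}\label{eq:dv}
\Ex_QF\le\KL(Q\|Q')+\ln\Ex_{Q'}e^F.
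\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Apply~\eqref{eq:dv} to $F=s\mathbf 1_A$, for which $\Ex_\nu e^F\le2$. This gives the first inequality. The second is the Cauchy--Schwarz inequality for $\int\mathbf 1_A\frac{d\mu_x}{d\nu}\,d\nu$.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $Y$ be a sum of independent symmetric random variables with values in $\{-1,0,1\}$, and let $\tau=\Ex Y^2\ge1/2$. Then $\Ex|Y|\ge\sqrt{\tau/5}$.
\end{lemma}

\begin{proof}
We have $\Ex Y^4\le\tau+3\tau^2\le5\tau^2$, and H\"older's inequality gives $\tau^3\le(\Ex|Y|)^2\,\Ex Y^4$.
\end{proof}

\section{Gaussian channels}\label{app:gauss}

After rescaling $X$, we may assume throughout this appendix that $\sigma=1$.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $N(\rho)$ be the largest size of a subset of $X$ with pairwise distances greater than $\rho$. Define
\[
\Gamma=\inf_{\rho>0}\big\{\ln N(\rho)+\rho^2\big\}.
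\]
Fix $\rho$ and such a subset of size $N(\rho)$, and let $\nu$ be the uniform mixture of the measures $\mu_c$ over its points $c$. Every $x\in X$ is within distance $\rho$ of one of these points $c$, and $\nu\ge\mu_c/N(\rho)$. Hence
\[
D_2(\mu_x\|\nu)\le\ln N(\rho)+D_2(\mu_x\|\mu_c)=\ln N(\rho)+\|x-c\|^2\le\ln N(\rho)+\rho^2.
\]
It follows that $C\le\Gamma$, and that some $\nu$ satisfies $\sup_xD_2(\mu_x\|\nu)\le\Gamma+1$.

Suppose that $\Gamma\ge64$, and take $\rho^2=\Gamma/2$. By the definition of $\Gamma$, we have $\ln N(\rho)\ge\Gamma/2$. We can therefore choose $M=\lceil e^{\Gamma/32}\rceil$ points $x_i\in X$ with pairwise distances greater than $\rho$. Let $A_i$ be their Voronoi cells, with ties broken by index. For $j\ne i$, a draw from $\mu_{x_i}$ is at least as close to $x_j$ as to $x_i$ with probability at most $\Phi(-\rho/2)\le e^{-\Gamma/16}$. Thus
\[
1-\mu_{x_i}(A_i)\le(M-1)e^{-\Gamma/16}\le e^{-\Gamma/32}<1/7.
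\]
Since $\Gamma\ge C$, this proves the second claim of the lemma. By~\eqref{eq:fano} it also gives $\Gamma\le38(C+1)$ when $\Gamma\ge64$. In all cases $\Gamma+1\le65(C+1)$, which proves the first claim.
\end{proof}

\begin{lemma}\label{lem:ball}
In the Gaussian model on the unit ball, the following hold for all $\eps,\alpha\in(0,1)$.
\begin{enumerate}
\item There is a measure $\nu$ such that every input $x$ satisfies $\KL(\mu_x\|\nu)\le C_d$, and satisfies $\mu_x(A)\le\eps/2$ whenever $\nu(A)\le\frac\eps4\exp\big(-C_d-\sqrt{8C_d/\eps}\big)$.
\item There is an $(M,\alpha)$-code with $M\ge\frac\alpha4\exp\big(C_d-\sqrt{8C_d/\alpha}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=1/(d\sigma^2)$ for the original $\sigma$. After rescaling, the inputs are the points with $\|x\|^2\le d\lambda$, and $C_d=\frac d2\ln(1+\lambda)$. Take $\nu=\cN(0,(1+\lambda)I)$. For any $x\in\reals^d$ and $z=x+g$,
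\[
\ell(x,z):=\ln\frac{d\mu_x}{d\nu}(z)=C_d+\frac{\|x\|^2+2\langle x,g\rangle-\lambda\|g\|^2}{2(1+\lambda)}.
\]
Let $g\sim\cN(0,I)$. For a fixed input $x$, the mean of $\ell$ is $\KL(\mu_x\|\nu)\le C_d$, and its variance is
\[
\frac{4\|x\|^2+2d\lambda^2}{4(1+\lambda)^2}\le\frac{d\lambda}{1+\lambda}\le2C_d.
\]
By Chebyshev's inequality, $\mu_x(A)\le2C_d/u^2+e^{C_d+u}\nu(A)$ for every $u>0$. Taking $u=\sqrt{8C_d/\eps}$ proves the first part.

For the second part, let $x\sim\cN(0,\lambda I)$ be independent of $g$, so that $z\sim\nu$. Now $\ell$ has mean $C_d$ and variance $(4d\lambda+4d\lambda^2)/(4(1+\lambda)^2)\le2C_d$. The point $x$ is a valid input with probability at least $1/2$, because the median of a chi-squared variable is below its mean. Put $u=\sqrt{8C_d/\alpha}$ and $E_x=\{z:\ell(x,z)\ge C_d-u\}$. Then $\nu(E_x)\le e^{u-C_d}$ and $\Pr(z\notin E_x)\le\alpha/4$.

Build a code greedily. If $U$ is the union of the sets chosen so far and some input $x$ has $\mu_x(E_x\setminus U)\ge1-\alpha$, add $x$ with the set $E_x\setminus U$. If this never stops, we are done. If it stops after $M$ steps, then $\mu_x(E_x^c)+\mu_x(U)>\alpha$ for every valid input $x$. Averaging over $x\sim\cN(0,\lambda I)$ gives $\alpha/2\le\alpha/4+\nu(U)\le\alpha/4+Me^{u-C_d}$, which is the claim.
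\end{proof}

\section{Chaining bounds}\label{app:chain}

\subsection{Proof of Lemma~\ref{lem:pathwise}}

Fix a level $k$, and let $u_{t,k}=\Ex_{g\sim q_{t,k}}\Delta_{t,k}(g)$. Give each $g\in\cH_k$ initial weight $1/|\cH_k|$, and multiply its weight by $1+\eta_k\xi_t\Delta_{t,k}(g)$ in round $t$. The total weight is then multiplied by $1+\eta_k\xi_tu_{t,k}\le e^{\eta_k\xi_tu_{t,k}}$. At the end it is at least the weight of $h_k$. Using $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, we obtain
\begin{equation}\label{eq:prod}
\sum_t\xi_t\big(\Delta_{t,k}(h_k)-u_{t,k}\big)\le\frac{\ln|\cH_k|}{\eta_k}+\eta_kV_k(h).
\end{equation}
We have $|p_t-y_t|\le|u_t-y_t|=\xi_t(y_t-u_t)$ and $|\phi_t(h)-y_t|\ge\xi_t(y_t-\phi_t(h))$. The increments along the chain of $h$ sum to $\phi_t(h_J)$, so
\[
|p_t-y_t|-|\phi_t(h)-y_t|\le\xi_t(\phi_t(h)-u_t)\le|\phi_t(h)-\phi_t(h_J)|+\sum_{k=0}^J\xi_t\big(\Delta_{t,k}(h_k)-u_{t,k}\big).
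\]
Summing over $t$ and applying~\eqref{eq:prod} and~\eqref{eq:params} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:budget}}

For the first inequality, define
\[
w_h(z)=\frac18\sum_{k=1}^Js_k\ind{h_k(z)\ne h_{k-1}(z)}.
\]
If $k$ is the largest index with $h_k(z)\ne h_{k-1}(z)$, then $w_h(z)\le s_k/4=s_{k-1}/2$. This event has $\nu$-probability at most $e^{-s_{k-1}}$. As $\kappa\ge1$,
\[
\Ex_\nu e^{w_h}\le1+\sum_{k\ge1}e^{-s_{k-1}/2}\le1+\sum_{j\ge0}e^{-2^j/2}\le e.
\]
The function $w_h$ depends on $h$ only through $h_J$. Hence $F=\max_h\sum_tw_h(z_t)$ satisfies $\Ex_{\nu^T}e^F\le|\cH_J|e^T$. By~\eqref{eq:params}, $\ln|\cH_J|\le5vs_J\le10B\le10T$. Inequality~\eqref{eq:dv} now gives $\Ex_QF\le\kappa T+11T\le12\kappa T$. Since
\[
\sum_{k=0}^J2^kV_k(h)=V_0(h)+\frac8\kappa\sum_tw_h(z_t)\le T+\frac{8F}\kappa,
\]
the first inequality follows.

The second inequality involves infinitely many hypotheses, so a union bound is not available. We use the following lemma with $s=s_J$. Together with~\eqref{eq:params} it gives $\Ex\sup_hW(h)\le2v+9\kappa T/s_J\le11B$, which completes the proof.

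\begin{lemma}\label{lem:tail}
Let $s>0$, and let $\cA$ be the family of sets $\{h\ne g\}$ with $h,g\in\cH$ and $\nu(h\ne g)\le e^{-s}$. Let $K=\max_{A\in\cA}|\{t\le T:z_t\in A\}|$. For every law $Q$ of $(z_1,\dots,z_T)$,
\[
\Ex_QK\le2v+\frac{\KL(Q\|\nu^T)+8T}{s}.
\]
\end{lemma}

\begin{proof}
Write $\delta=e^{-s}$. Let $\beta_m$ be the probability that $m$ independent draws from $\nu$ all lie in one member of $\cA$. We claim that
\begin{equation}\label{eq:beta}
\beta_m\le e^{7m}\delta^{m-2v}.
\end{equation}
This is trivial for $m\le2v$. For $m>2v$, draw $N=\lceil m/\delta\rceil\le2m/\delta$ independent points from $\nu$. Let $E$ be the event that some $A\in\cA$ contains the first $m$ points and at most $3m$ points in total.

Condition on the first $m$ points, and suppose that some $A\in\cA$ contains them. The expected number of the remaining points in $A$ is at most $(N-m)\delta\le m$. By Markov's inequality, $\Pr(E)\ge\beta_m/2$.

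On the other hand, Sauer's lemma shows that $\cA$ cuts out at most $(eN/v)^{2v}$ subsets of the $N$ indices. A subset of size at most $3m$ has at most $8^m$ subsets of size $m$. By exchangeability,
\[
\Pr(E)\le\frac{(eN/v)^{2v}\,8^m}{\binom Nm}\le\left(\frac{2em}v\right)^{2v}\delta^{-2v}\,8^m\,\delta^m\le e^{4m}\,8^m\,\delta^{m-2v},
\]
where we used $\binom Nm\ge(N/m)^m$ and $ea\le e^a$. As $2\cdot8^m\le e^{3m}$, this proves~\eqref{eq:beta}.

Now $e^{sK}$ is at most the sum of $e^{s|I|}$ over the index sets $I\subseteq\{1,\dots,T\}$ for which $\{z_t:t\in I\}$ lies in one member of $\cA$. Therefore
\[
\Ex_{\nu^T}e^{sK}\le\sum_{m=0}^T\binom Tme^{sm}\beta_m\le e^{2vs}(1+e^7)^T\le e^{2vs+8T}.
\]
Apply~\eqref{eq:dv} to $F=sK$ and divide by $s$.
\end{proof}

\section{Lower bounds from random labels}\label{app:lower}

In both proofs the labels are independent fair bits, so every learner has expected total loss $T/2$. Write $\zeta_t=2y_t-1$, and note that $|a-y_t|=1/2-\zeta_t(a-1/2)$ for all $a\in[0,1]$.

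\subsection{Proof of Lemma~\ref{lem:tree}}

By truncating the tree we may assume that $1\le L\le T$. Divide the $T$ rounds into $L$ blocks, each of length at least $\lfloor T/L\rfloor\ge T/(2L)$. Start at the root. Throughout block $j$, present the input at the current node. Let $Y_j$ be the sum of the $\zeta_t$ in this block, and then follow the branch $b_j=\ind{Y_j\ge0}$. By Lemma~\ref{lem:walk}, $\sum_j\Ex|Y_j|\ge\sqrt{TL/10}$.

Let $h$ be a hypothesis for the resulting path. At the input $x$ of block $j$ we have $Y_j(\bar h(x)-1/2)\ge(1/2-\alpha)|Y_j|$. Hence
\[
\OPT^{\mathrm{avg}}\le\frac T2-\left(\frac12-\alpha\right)\sum_j|Y_j|.
\]
If $\alpha<(1-\eps)/2$, the margin benchmark charges $h$ only in those rounds of block $j$ in which $y_t\ne b_j$. Hence $\OPT^\eps\le T/2-\frac12\sum_j|Y_j|$. Taking expectations proves both claims.\qed

\subsection{Proof of Lemma~\ref{lem:stages}}

Stage $j$ lasts $T_j=\lfloor Ta_j/S\rfloor$ rounds, so that $\sum_jT_j\le T$. Since $Ta_j/S\ge m/a_j\ge1$, we have $T_j\ge Ta_j/(2S)$. Throughout stage $j$ the adversary plays the input $x_j$ given by the rule. At the end of the stage it sets
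\[
Y_{j,i}=\sum_{t\text{ in stage }j}\zeta_t\ind{z_t\in A_{j,i}},\qquad b_{j,i}=\ind{Y_{j,i}\ge0}.
\]
In any rounds left after stage $L$ it plays a fixed input. Let $h^*\in\cH$ be a hypothesis, chosen as a function of $b_1,\dots,b_L$, that equals $b_{j,i}$ on every $A_{j,i}$. The regret is at least $\Ex\sum_t\zeta_t(h^*(z_t)-1/2)$.

Call round $t$ \emph{active} if it belongs to a stage $j$ and $z_t\in\bigcup_iA_{j,i}$. Whether a round is active is determined before its label is drawn. The label of an inactive round affects neither the later inputs nor $h^*$, so inactive rounds contribute zero in expectation. The active rounds contribute exactly $\frac12\sum_{j,i}|Y_{j,i}|$.

Conditionally on the earlier stages, $Y_{j,i}$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its second moment is at least $T_ja_j/m\ge Ta_j^2/(2mS)\ge1/2$. By Lemma~\ref{lem:walk}, the regret is at least
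\[
\frac m2\sum_{j=1}^La_j\sqrt{\frac T{10mS}}=\sqrt{\frac{TmS}{40}}.
\]
This proves the lemma.\qed

\end{document}
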